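# Cranial Vault Remodeling with Rearrangement: The Five Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In full-vault surgery for craniosynostosis, the skull is cut into pieces that are moved and turned so as to approximate an ideal shape. Drake et al. gave an optimization model for the analogous problem on curves and left the three-dimensional problem open.

We determine how many rigid pieces it takes to reshape a generic smooth surface so that it covers a prescribed area of another within tolerance $\varepsilon$. Except at five threshold areas, the answer has order
$$\varepsilon^{-2/3},\qquad \varepsilon^{-7/10},\qquad \varepsilon^{-3/4},\qquad \varepsilon^{-5/6}\qquad\text{or}\qquad \varepsilon^{-1}.$$
The first four orders are exact up to constant factors, and the last up to a logarithm. The thresholds are the values of five explicit transportation problems. Each order occurs on an open set of convex instances. The lower bounds hold for arbitrary measurable pieces, while the construction uses only rectangles and parabolic strips.

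**Keywords:** Surgical planning, Dissection, Surface approximation, Transportation problems

## 1 Introduction

Craniosynostosis is the premature closure of sutures in an infant's skull. It is treated by cutting and reshaping bone. Drake et al. [5] describe two procedures. In the first, a strip of bone called the bandeau is bent at a few points, and its pieces keep their order. In the second, pieces of the whole vault are cut out and may be given new positions and orientations.

They model the bandeau as a curve, solve the problem without rearrangement by dynamic programming, and prove that rearrangement makes it strongly NP-hard. In their experiments the error falls quickly with the number of cuts, which they take as evidence that the bandeau needs no rearrangement. They leave the three-dimensional case for future work.

We ask the corresponding questions for the vault. How fast does the optimal error fall with the number of pieces, and what does rearrangement gain?

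There is an obvious guess. A piece of diameter $r$, laid tangentially on a differently curved surface, misses it by about $r^2$. This suggests that tolerance $\varepsilon$ requires about $1/\varepsilon$ pieces. The guess fails on open sets of instances. A piece can often be turned so that it bends like the target in one direction, and it can then be made long in that direction. With a well-chosen destination it can be longer still. However, pieces compete for these destinations, and they must pack both surfaces at once. We show that a transportation problem describes this competition exactly and that the packing costs only a constant factor.

### 1.1 Related Work

The closest work is [5] and two theses that continue it. Drygala [6] proves NP-hardness for a simplified vault model and tests heuristics. Rundström [14] studies an integer program and a local-ratio approach. For plane polygons, dissection with the fewest pieces is hard to approximate [3]. We know of no earlier determination of the rate of convergence when both the source and the target are general curved surfaces.

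The order $1/\varepsilon$ is classical for approximating a positively curved convex surface by flat facets; see Gruber [9]. The local idea of orienting one surface to obtain higher-order contact with another is established in five-axis machining [2, 11]. There the same tool is used repeatedly, whereas here each part of the source can be used once. Lipman and Daubechies [12] use mass transportation for a different comparison of surfaces.

Our study of generic contact follows the standard approach of singularity theory; see Montaldi [13]. The exponents in our theorem are those of the singularities $A_1,\dots,A_4$ and $D_4$ [1]. The two local estimates in Section 5.1 are of a known kind, going back to Duistermaat [7] and Karpushkin [10]; see also Greenblatt [8]. We include short proofs of the versions we need. What is new is the global law and the construction that attains it with connected pieces.

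### 1.2 Our Contributions and Outline

Section 2 defines the model and thresholds $\mu_2\ge\mu_3\ge\dots\ge\mu_6$. It then states the main result, Theorem 2.2, which for generic surfaces gives the following table. The last row holds up to a logarithmic factor.

| Area $a$ to be covered | Pieces for tolerance $\varepsilon$ | Least error with $k$ pieces |
|---|---|---|
| $0<a<\mu_6$ | $\varepsilon^{-2/3}$ | $k^{-3/2}$ |
| $\mu_6<a<\mu_5$ | $\varepsilon^{-7/10}$ | $k^{-10/7}$ |
| $\mu_5<a<\mu_4$ | $\varepsilon^{-3/4}$ | $k^{-4/3}$ |
| $\mu_4<a<\mu_3$ | $\varepsilon^{-5/6}$ | $k^{-6/5}$ |
| $\mu_3<a<\mu_2$ | $\varepsilon^{-1}$ | $k^{-1}$ |

Section 3 proves the upper bounds by a randomized cutting algorithm. Section 4 shows that each row can govern almost the whole range of areas. Section 5 proves the lower bounds.

## 2 Computational Models

### 2.1 Surface Reshaping Problem

We are given a *deformed surface* $M$ and an *ideal surface* $N$. Both are compact, connected, oriented $C^\infty$ surfaces embedded in $\mathbb R^3$, possibly with boundary. We regard each as part of a slightly larger surface. We write $|E|$ for area and $n$ for the unit normal. Fix $\varepsilon_0>0$ smaller than the radius of a tubular neighborhood of $N$.

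Let $g$ be an orientation-preserving rigid motion and let $\varepsilon\le\varepsilon_0$. A point $p\in M$ *fits under $g$ at tolerance $\varepsilon$* if
$$gp=q+d\,n(q)\quad\text{with } q\in N,\ |d|\le\varepsilon,\qquad\text{and}\qquad (g_*n(p))\cdot n(q)\ge0 .$$
The second condition says that the bone is not turned inside out. We call $q$ the *shadow* of $p$. The shadow map has Jacobian at most $1+O(\varepsilon)$.

A *plan* of tolerance $\varepsilon$ consists of disjoint Borel sets $P_1,\dots,P_k\subseteq M$ and motions $g_1,\dots,g_k$ such that every point of $P_i$ fits under $g_i$. The plan *covers* the set of all the shadows. As in [5], part of the target may stay uncovered. The Surface Reshaping Problem asks for
$$K(a,\varepsilon)=\min\{k:\text{ some $k$-piece plan of tolerance $\varepsilon$ covers area at least } a\}.\tag{SR}$$

The analogue of the area between curves used in [5] is the *error*
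$$\sum_i\int_{P_i}\operatorname{dist}(g_ip,N)\,dp .$$
Let $E(a,k)$ be its infimum over plans of tolerance $\varepsilon_0$ that have at most $k$ pieces and cover area at least $a$.

### 2.2 Orders of Contact

A unit tangent vector $u$ at $p\in M$ determines the frame $(u\times n,u,n)$ with origin $p$. In this frame $M$ is locally a graph $F(x,y)$, and the $y$-axis points along $u$. Likewise, a unit tangent vector $v$ at $q\in N$ presents $N$ as a graph $G(x,y)$.

A *placement* is a tuple $z=(p,u,q,v)$. Placements form a compact six-dimensional space $X$, and $X^\circ$ denotes the part where $p$ and $q$ are interior points. The motion $g_z$ takes the first frame to the second, and the *gap function* is $h=F-G$. It vanishes with its gradient at the origin. Symbols such as $h_{xy}$ and $G_{xy}$ denote derivatives at the origin, so they are smooth functions of $z$. Put
$$\Sigma_2=X,\qquad \Sigma_3=\{h_{xy}=h_{yy}=0\},\qquad \Sigma_4=\Sigma_3\cap\{h_{yyy}=0\},\qquad \Delta=\Sigma_4\cap\{h_{xx}=0\}.$$

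When $h_{xx}\ne0$, let $x=\gamma(y)$ be the local solution of $\partial_xh=0$ and put $\psi(y)=h(\gamma(y),y)$. On $\Sigma_3$ we then have $\psi''(0)=0$ and $\psi'''(0)=h_{yyy}$. On $\Sigma_4\setminus\Delta$ we have
$$\psi^{(4)}(0)=h_{yyyy}-3h_{xyy}^2/h_{xx},\tag{2.1}$$
and $\psi^{(5)}(0)$ equals $h_{yyyyy}$ plus a function of lower derivatives. Define
$$\Sigma_m=\Delta\cup\{z\in\Sigma_4\setminus\Delta:\psi=O(y^m)\}\qquad(m=5,6),$$
$$\Sigma_7=(\Delta\cap\{h_{xyy}=0\})\cup\{z\in\Sigma_4\setminus\Delta:\psi=O(y^7)\}.$$
The sets $\Sigma_2\supseteq\dots\supseteq\Sigma_7$ are compact. For $\Sigma_7$, note that (2.1) forces $h_{xyy}=0$ at any point of $\Delta$ that is a limit of points of $\Sigma_5\setminus\Delta$.

Let $\Gamma_m$ be the projection of $\Sigma_m$ to $M\times N$. A measure is *admissible* if its marginals on $M$ and $N$ are at most the area measures. The thresholds are
$$\mu_m=\max\{\pi(\Gamma_m):\pi\text{ is an admissible measure on }\Gamma_m\}.\tag{2.2}$$

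For example, $\mu_2=\min(|M|,|N|)$. To describe $\Gamma_3$, let $\kappa_1\le\kappa_2$ denote the principal curvatures. As $u$ turns, $(F_{yy},F_{xy})$ traces the circle with diameter $[\kappa_1,\kappa_2]\times\{0\}$, known as Mohr's circle. Its velocity is
$$\pm(2F_{xy},\ F_{xx}-F_{yy}).\tag{2.3}$$
So $(p,q)\in\Gamma_3$ exactly when the two circles meet, that is, when the principal curvatures at $p$ and $q$ interlace. Since a real binary cubic has a real root, $\Delta$ projects onto the pairs with equal principal curvatures.

### 2.3 Generic Instances

A subset of $X$ is *negligible* if there are null sets $E_M\subset M$ and $E_N\subset N$ such that each of its placements has $p\in E_M$ or $q\in E_N$. Admissible measures vanish on such sets. We call $(M,N)$ *generic* if:

- **(G1)** $\Sigma_3$, $\Sigma_4$, $\Delta$ and $\Sigma_5\setminus\Delta$ meet $X^\circ$ in smooth submanifolds;
- **(G2)** $\Sigma_6\setminus\Delta$, $\Delta\cap\{h_{xyy}=0\}$ and $\Sigma_5\cap\{G_{xy}=0\}$ are negligible.

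A generic pair has $\mu_7=0$.

**Lemma 2.1.** *Suppose the umbilics of $N$ have zero area. Then $(M,N)$ is generic for a residual set of embeddings $M$ in the $C^\infty$ topology. The same holds among embeddings with $|M|=|N|$.*

**Proof.** Let $J:X^\circ\to\mathbb R^{18}$ list the Taylor coefficients of $h$ of degrees 2 to 5. The four sets in (G1) are preimages under $J$ of submanifolds of codimensions $2,3,4,4$. The first two sets in (G2) are preimages of submanifolds of codimension 5. By (2.3), the set $X_0\subset X^\circ$ where $G_{xy}=0$ and $q$ is not umbilic is a five-dimensional manifold.

Suppose that $J$ and $J|_{X_0}$ are transverse to these submanifolds. Then (G1) holds. Apart from boundary points and umbilics of $N$, the sets in (G2) are finite unions of manifolds of dimension at most one. Their projections are null, so (G2) holds.

Transversality is the intersection of countably many open conditions, each concerning compact subsets of the source and of a target submanifold. We may assume that each such source set lies over a proper compact subset $T$ of $M$. Adding a cut-off polynomial to the graph of $M$ at a point changes the 18 coefficients there arbitrarily. Finitely many such perturbations give a family in which $J$ is a submersion in the parameters over $T$. By the parametric transversality theorem, each condition is dense.

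For equal areas, first perturb and rescale $M$ so that its mean curvature is nonzero somewhere outside $T$. Any sufficiently small further perturbation can then be followed by a small normal bump outside $T$ that restores the area. ∎

Put $\alpha_m=\frac12+\frac1m$, so that $\alpha_2,\dots,\alpha_6$ are $1,\frac56,\frac34,\frac7{10},\frac23$.

**Theorem 2.2.** *Let $(M,N)$ be generic, let $2\le m\le6$, and let $\mu_{m+1}<a<\mu_m$. There are $c,C>0$, depending on $M$, $N$ and $a$, such that for all small $\varepsilon$,*
$$c\,\varepsilon^{-\alpha_m}\le K(a,\varepsilon)\le C\varepsilon^{-\alpha_m}\quad\text{if }m\ge3,\qquad \frac{c}{\varepsilon\log(1/\varepsilon)}\le K(a,\varepsilon)\le\frac C\varepsilon\quad\text{if }m=2.$$
*The upper bounds are attained by plans whose pieces are topological discs with disjoint shadows.*

This follows from Theorems 3.3 and 5.4. We record two consequences.

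**Corollary 2.3.** *Under the same hypotheses, $E(a,k)=\Theta(k^{-1/\alpha_m})$ if $m\ge3$. If $m=2$, then $E(a,k)$ is $\Omega(1/(k\log k))$ and $O(1/k)$.*

**Proof.** A plan of tolerance $\varepsilon$ has error at most $|M|\varepsilon$, which gives the upper bounds. Conversely, take a plan of error at most $E$ and discard the points placed farther than $E/\eta$ from $N$. They have area at most $\eta$, so $k\ge K(a-O(\eta),E/\eta)$. Fix $\eta$ so small that $a-O(\eta)>\mu_{m+1}$. ∎

**Corollary 2.4 (the whole vault).** *Suppose the umbilics of $N$ have zero area. For a residual set of $M$ with $|M|=|N|$, there is an $m\in\{2,3,4,5\}$ such that the bounds of Theorem 2.2 hold for every $a<|N|$ sufficiently close to $|N|$.*

**Proof.** Take $(M,N)$ generic, and let $m$ be largest with $\mu_m=|N|$. If $m=6$, then by (G2) the principal curvatures have the same distribution on both surfaces, so $\max_M\kappa_2=\max_N\kappa_2$. This condition is closed and nowhere dense: raise $\kappa_2$ at a maximum point, and restore the area elsewhere as in Lemma 2.1. ∎

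## 3 Cutting and Matching Algorithm

The algorithm has three steps.

1. Replace a solution of (2.2) by finitely many smooth correspondences, which do not depend on $\varepsilon$.
2. Lay thin bricks at random on each surface, in the directions these correspondences prescribe.
3. Sort the bricks into boxes, and match bricks in corresponding boxes.

The correspondences may overlap and need not preserve area. Some of them also tolerate a positional error of only one brick width in a certain direction. The second step is designed to handle these difficulties together.

### 3.1 From Measures to Sheets

A *sheet* in $Z\subseteq X^\circ$ is a smooth map
$$z(p)=(p,u(p),\varphi(p),v(p))\in Z,\qquad p\in U,$$
where $U\subset M$ is open and $\varphi$ is a diffeomorphism onto an open subset of $N$. A *weight* on it is a bounded Borel function $f\ge0$ with compact support in $U$. We write $\varphi_*f$ for the density of the image of $f\,dp$.

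**Lemma 3.1.** *Let $\pi$ be an admissible measure of mass $\mu$ on a finite union of submanifolds of $X^\circ$, and let $\eta>0$. There are finitely many weighted sheets, each in one of these submanifolds, such that*
$$\sum_jf_j\le1,\qquad\sum_j\varphi_{j*}f_j\le1,\qquad\sum_j\int f_j>\mu-\eta .$$

**Proof.** Finite sums of pairs $(f,\varphi_*f)$ form a convex cone in $L^1(M)\times L^1(N)$. We claim that its closure contains the pair of marginal densities of $\pi$. Otherwise, the Hahn–Banach theorem gives bounded Borel functions $\xi$ on $M$ and $\xi'$ on $N$ such that $\Xi(z)=\xi(p)+\xi'(q)$ is nonnegative almost everywhere on every sheet, while $\int\Xi\,d\pi<0$.

By Sard's theorem and admissibility, $\pi$-almost every $z$ has two properties:

- it lies in one of the submanifolds $Z$, and both projections $Z\to M$ and $Z\to N$ are submersions at $z$;
- its base points are Lebesgue points of $\xi$ and $\xi'$.

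Choose a 2-plane in $T_zZ$ complementary to the kernels of both projections. In a chart, the planes parallel to it foliate a neighborhood of $z$ by sheets. By Fubini's theorem, $\Xi\ge0$ almost everywhere in this neighborhood. Since the projections are submersions, $z$ is a Lebesgue point of $\Xi$ on $Z$. Hence $\Xi(z)\ge0$. This contradicts $\int\Xi\,d\pi<0$ and proves the claim.

Now take sums $f=\sum f_j$ and $f'=\sum\varphi_{j*}f_j$ close in $L^1$ to the marginals. Divide each $f_j$ by $\max(1,f)\max(1,f'\circ\varphi_j)$. This enforces both constraints. The mass lost is at most $\int(f-1)_++\int(f'-1)_+$, which is as small as we wish. ∎

### 3.2 Laying Bricks

Let $S$ be either surface. For finitely many indices $j$, suppose we are given:

- a chart $(s_j,t_j)$ on an open subset $U_j$ of the interior of $S$;
- a smooth unit vector field $u_j$ on $U_j$;
- a Borel function $f_j\ge0$ vanishing outside a compact set $T_j\subset U_j$, with $\sum_jf_j\le1$.

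Take a small $\delta>0$ and lengths
$$r^2\le w\le\ell_j\le r.$$
Put $\hat w=\delta^2w$ and $\hat\ell_j=\delta^3\ell_j$.

A *$j$-box* is a cell of the grid with spacing $w$ in $s_j$ and $r$ in $t_j$ that meets $T_j$. A *$j$-brick* is a part of $S$ that lies within distance $r$ of some $c\in T_j$ and, in the frame of $(c,u_j(c))$, is the graph over an open axis-parallel rectangle of $x$-width $\hat w$ and $y$-length $\hat\ell_j$. Its *center* is the point over the center of the rectangle. Bricks and boxes need not point in the same direction.

From now on, constants in $O(\cdot)$ are independent of $\delta$ and of the lengths.

**Lemma 3.2.** *For every small $\delta$ and all sufficiently small $r$, there is a family of disjoint bricks such that*
$$\sum_j\ \sum_{j\text{-boxes }B}\Big|Y_j(B)-\int_Bf_j\Big|=O(\sqrt\delta),$$
*where $Y_j(B)$ is $\hat w\hat\ell_j$ times the number of $j$-bricks centered in $B$.*

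**Proof.** Put $\rho=\delta r$. Subdivide a fixed smooth triangulation of $S$ regularly into cells of diameter comparable to $\rho$. Treat the cells $Q$ independently, as follows.

Choose the index $j$ with probability equal to the mean of $f_j$ over $Q$, and leave $Q$ empty with the remaining probability. If $j$ is chosen, use the frame at a fixed point $c\in Q\cap T_j$. Divide the tangent plane into columns of width $\hat w$, with a uniformly random offset. Divide each column into rectangles of length $\hat\ell_j$, with an independent uniform offset for each column. Keep the rectangles contained in the projection of $Q$, and lift them to $S$.

*Expectation.* Before rectangles are discarded, their centers have constant intensity $1/(\hat w\hat\ell_j)$ in the plane. A brick has diameter $O(\delta\rho)$, and the points within that distance of a cell boundary have total area $O(\delta)$. The cell means of $f_j$ converge to $f_j$ in $L^1$ as $r\to0$. Hence, for small $r$,
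$$\sum_B\Big|\mathbb E\,Y_j(B)-\int_Bf_j\Big|=O(\delta).$$

*Variance.* Fix a $j$-box $B$, and let $Y_Q$ be the contribution of $Q$ to $Y_j(B)$. Put $w'=\min(w,\rho)$. On $Q$, the function $s_j$ is within $O(\rho^2)=O(w)$ of an affine function whose gradient is bounded below. So the projection of $B\cap Q$ lies in a convex set $D$ of diameter $O(\rho)$ and width $O(w')$.

Condition on the choice of $j$ and on the columns. Let $L_i$ be the length in which the midline of column $i$ meets $D$. Since $D$ is convex and $\hat w\le w'$,
$$\hat w\sum_iL_i\le|D|+\hat w\operatorname{diam}D=O(w'\rho).$$
The numbers of centers in $D$ on the different midlines are independent. The $i$-th has mean $L_i/\hat\ell_j$. It takes at most two consecutive integer values, so its variance is at most its mean. Therefore
$$\mathbb E\,Y_Q^2=O\big((w'\rho)^2+\hat w\hat\ell_j\,w'\rho\big)=O\big((w'\rho)^2\big).$$
The box $B$ meets $O\big(\frac r\rho\cdot\frac w{w'}\big)$ cells, so
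$$\operatorname{Var}Y_j(B)=O(r\rho ww')=O\big(\delta(rw)^2\big).$$
There are $O(1/(rw))$ boxes. Thus the sum in the lemma has expectation $O(\sqrt\delta)$. ∎

### 3.3 Matching the Bricks

**Theorem 3.3.** *Let $(M,N)$ be generic, let $2\le m\le6$, and let $a<\mu_m$. For small $\varepsilon$, area $a$ can be covered at tolerance $\varepsilon$ by $O(\varepsilon^{-\alpha_m})$ pieces with disjoint shadows. Each piece is a graph over a rectangle or a parabolic strip.*

**Proof.** It suffices to achieve tolerance $O(\varepsilon)$. Lift an optimal measure in (2.2) to $\Sigma_m$ by a Borel section. By (G1), (G2) and Lemma 3.1, we obtain weighted sheets of total mass greater than $a$. They have the type labeled $m$ in the table below; for $m=5$, both types 5A and 5D may occur. The table also fixes the lengths and a function $\Psi$ used in Step 1.

| Type | Sheet lies in | $w$ | $\ell$ | $r$ | $\Psi$ |
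|---|---|---|---|---|---|
| 2 | $X$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $0$ |
| 3 | $\Sigma_3$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ | $0$ |
| 4 | $\Sigma_4$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/4}$ | $h_{yy}$ |
| 5A | $(\Sigma_5\setminus\Delta)\cap\{G_{xy}\ne0\}$ | $\varepsilon^{2/5}$ | $\varepsilon^{1/5}$ | $\varepsilon^{1/5}$ | $h_{yyy}$ |
| 5D | $\Delta\cap\{G_{xy}\ne0\}$ | $\varepsilon^{2/5}$ | $\varepsilon^{3/10}$ | $\varepsilon^{1/5}$ | $h_{xy}$ |
| 6 | $\Delta$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ | $0$ |

*Step 1: placements near a sheet.* Fix a sheet. For nearby $p,p'\in U$ we define a placement $\zeta(p,p')$ with base points $p$ and $\varphi(p')$. It depends smoothly on $(p,p')$ and satisfies $\zeta(p,p)=z(p)$. Start from $(p,u(p),\varphi(p'),v(p'))$.

- In types 2, 3, 4 and 6, make no change.
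- In type 5D, turn $v$ so that $h_{yy}=0$. The implicit function theorem applies by (2.3), since $G_{xy}\ne0$.
- In type 5A, turn both $u$ and $v$ so that $h_{yy}=h_{xy}=0$. By (2.3), the relevant Jacobian on the sheet is $\pm2G_{xy}h_{xx}\ne0$.

Let $\Psi(p,p')$ be the table entry evaluated at $\zeta(p,p')$. It vanishes when $p=p'$.

*Step 2: choosing the boxes.* Let $\omega$ be the 1-form $d_{p'}\Psi|_{p'=p}$ on $U$. Near a point where $\omega\ne0$, straightening the line field $\ker\omega$ gives a chart $(s,t)$ with $\omega(\partial_t)=0$. On the set $\{\omega=0\}$, every chart has this property.

Split the weights and discard a little mass. We may then assume that each weight vanishes outside a compact set $T$ contained in one chart, with $\omega(\partial_t)=0$ on $T$. There are still finitely many sheets, and their total mass still exceeds $a$.

If $p$ and $p'$ lie in a box containing $p_0\in T$, Taylor expansion at $(p_0,p_0)$ gives
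$$\operatorname{dist}\big(\zeta(p,p'),z(p_0)\big)=O(r),\qquad\Psi(p,p')=O(w+r^2)=O(w).\tag{3.1}$$

*Step 3: matching.* Apply Lemma 3.2 on $M$. Apply it also on $N$, with charts $(s_j,t_j)\circ\varphi_j^{-1}$, vector fields $v_j\circ\varphi_j^{-1}$ and weights $\varphi_{j*}f_j$. The boxes on $N$ are the sets $\varphi_j(B)$, and $\int_{\varphi_j(B)}\varphi_{j*}f_j=\int_Bf_j$.

For each $j$-box $B$, match as many $j$-bricks centered in $B$ as possible with $j$-bricks centered in $\varphi_j(B)$. The sum of $\hat w\hat\ell_j$ over the matched pairs is at least
$$\sum_j\int f_j-O(\sqrt\delta).\tag{3.2}$$

Consider a matched pair with centers $p$ and $q=\varphi(p')$, and let $z=\zeta(p,p')$. The axes of the two frames of $z$ differ by $O(r)$ from those used to define the bricks. This changes coordinates relative to a brick's center by $O(r(\hat w+\hat\ell))$. Since $r\hat\ell\le\delta\hat w$ and $w\le\ell$, the change is $O(\delta\min(\hat w,\hat\ell))$ for small $r$.

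Hence there is a centered rectangle $R$, with sides $(1-O(\delta))\hat w$ and $(1-O(\delta))\hat\ell$, whose graphs in the two frames of $z$ lie inside the two bricks.

*Step 4: all types except 5A.* By (3.1) and Taylor's theorem, $|h|$ is bounded on $R$ by a constant times
$$\begin{array}{ll}
r^2&\text{in type 2},\\
w^2+r\ell^2+\ell^3&\text{in type 3},\\
w^2+rw\ell+w\ell^2+r\ell^3+\ell^4&\text{in type 4},\\
rw^2+w^2\ell+w\ell^2+r\ell^3+\ell^4&\text{in type 5D},\\
r^3&\text{in type 6}.
\end{array}$$
Every term is at most $\varepsilon$. Take the graph over $(1-\delta)R$ as one piece, and move it by $g_z$. Passing to shadows changes coordinates by $O(\varepsilon)=o(\min(\hat w,\hat\ell))$. So the shadow lies in the target brick and has area $(1-O(\delta))\hat w\hat\ell$. In these types $w\ell=\varepsilon^{\alpha_m}$, so they use $O(\delta^{-5}\varepsilon^{-\alpha_m})$ pieces.

*Step 5: type 5A.* Here $\varepsilon=r^5$, $w=r^2$ and $\ell=r$, and the brick must be cut again. Put $\sigma=r^{5/2}$, and let $\beta$ be the value of $-h_{xyy}/(2h_{xx})$ at $z$. Let $I$ be the $y$-range of $R$. Consider those strips
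$$R_i=\{(x,y):y\in I,\ |x-i\sigma-\beta y^2|<\sigma/2\},\qquad i\in\mathbb Z,$$
that lie in $R$. They fill all of $R$ except a fraction $O((\hat\ell^2+\sigma)/\hat w)=O(\delta)$.

Each strip gets its own motion. Let $p_i\in M$ and $q_i\in N$ be the points over $(i\sigma,0)$ in the frames of $z$, and put $z_i=\zeta(p_i,\varphi^{-1}(q_i))$. Then $\operatorname{dist}(z_i,z)=O(r^2)$. By (3.1) and (2.1), the gap function of $z_i$ satisfies
$$h_{xy}=h_{yy}=0,\qquad h_{yyy}=O(r^2),\qquad h_{yyyy}-3h_{xyy}^2/h_{xx}=O(r).$$
Its value of $-h_{xyy}/(2h_{xx})$ is $\beta_i=\beta+O(r^2)$. Completing the square gives
$$h(x,y)=\tfrac12h_{xx}(x-\beta_iy^2)^2+O\big(r^2|y|^3+ry^4+|x|^3+x^2|y|+|x||y|^3+|y|^5\big).$$

In the frame of $z_i$, take as a piece the graph over
$$\{y\in(1-\delta)I,\ |x-\beta y^2|\le(1-\delta)\sigma/2\},$$
and move it by $g_{z_i}$. On this piece $x=O(r^2)$, $y=O(r)$ and $x-\beta_iy^2=O(\sigma)$. Hence $h=O(r^5)=O(\varepsilon)$.

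On both surfaces the axes of $z_i$ differ from those of $z$ by $O(r^2)$. Returning to the frames of $z$ therefore translates coordinates by $(i\sigma,0)$, up to an error $O(r^3)=o(\sigma)$. So the piece and its shadow both lie over $R_i$. It follows that the pieces are disjoint, and so are their shadows, which have total area $(1-O(\delta))\hat w\hat\ell$. Over all bricks of this type we use $O(1/(\sigma\hat\ell))=O(\delta^{-3}\varepsilon^{-7/10})$ pieces.

By (3.2), the whole plan covers area at least $\sum_j\int f_j-O(\sqrt\delta)$. This exceeds $a$ once $\delta$ is fixed small enough. ∎

## 4 Synthetic Cases

Each of the five rates occurs robustly, even for convex surfaces of equal area.

**Theorem 4.1.** *Let $2\le m\le6$ and $\eta>0$. There are strictly convex discs $M_0$ and $N$ of equal area, with $N$ free of umbilics, such that every generic pair $(M,N)$ with $M$ close to $M_0$ has*
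$$\mu_{m+1}=0\qquad\text{and}\qquad\mu_m>(1-\eta)|N|.$$

**Proof.** We take small discs about the origin in the graphs of polynomials $F$ and $G$. If $\Sigma_{m+1}$ has no placement over the pair of origins, compactness shows that it is empty for small discs and their perturbations.

For $m=2$, take $F=x^2+2y^2$ and $G=3x^2+4y^2$. The principal curvatures do not interlace, so $\Gamma_3$ is empty.

For $m=3,4,5$, put $F_2=x^2+xy+y^2$ and $G_2=2x^2+xy+y^2$. Their Mohr circles cross transversally at $(2,\pm1)$. At $(2,1)$, both $u$ and $v$ lie along the $y$-axis. At $(2,-1)$, the vector $u$ lies along the $x$-axis.

For $m=3$, take $F=F_2+x^3+y^3$ and $G=G_2$. Then $\Gamma_3=M\times N$, while $h_{yyy}=\pm6$ at every placement of $\Sigma_3$ over the origins.

In each remaining case we find two equations in $(p,q)$ whose solutions near the origins lie in $\Gamma_m$, and whose Jacobians in $p$ and in $q$ are nonzero and equal in absolute value at the origins. They define a local diffeomorphism $q=\varphi(p)$ with $|\det D\varphi(0)|=1$. Take $M_0$ small, put $N=\varphi(M_0)$, and trim the larger disc to equalize the areas. The map $\varphi$ persists under perturbation. The weight $\min(1,|\det D\varphi|)$ on its graph then shows that $\mu_m>(1-\eta)|N|$.

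For $m=4$, take
$$F=F_2+x^3+(\Lambda+1)y^4,\qquad G=G_2+\Lambda y^4 .$$
Over the origins, $\Sigma_4$ consists of the four placements with $u$ and $v$ along the $y$-axis. Each has $h_{xx}\ne0$ and $\psi^{(4)}(0)=24$, so none lies in $\Sigma_5$. Near the placement with $u=v=(0,1,0)$, the set $\Sigma_3$ is parametrized by $(p,q)$, as in Step 1 above. Let $c_3(p,q)$ be the value of $h_{yyy}$ on it.

At the origins, the derivatives of $c_3$ in $y(p)$ and $y(q)$ are $24\Lambda$ and $-24\Lambda$ plus constants independent of $\Lambda$. Fix $\Lambda$ so large that both are nonzero. Use the equations $c_3=0$ and $x(q)=\theta\,x(p)$, with $\theta$ chosen to equalize the Jacobians.

For $m=5$, take
$$F=F_2+x^3+\Lambda y^4+y^5+\theta_1xy^4,\qquad G=G_2+\Lambda y^4+\theta_2xy^4,$$
with $\Lambda$ large. The same four placements now have $\psi=\pm y^5+O(y^6)$, so none lies in $\Sigma_6$. Let $c_4(p,q)$ be the right side of (2.1), and use the equations $c_3=c_4=0$. At the origins, the derivatives of $c_4$ in $x(p)$ and $x(q)$ are $24\theta_1$ and $-24\theta_2$ plus constants. The other first derivatives of $c_3$ and $c_4$ do not involve $\theta_1$ or $\theta_2$. So these parameters can be chosen to make both Jacobians equal to 1.

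For $m=6$, take $F=G=x^2+2y^2+x^3+y^3$. The principal curvatures are $2+6x$ and $4+6y$ to first order. Use the equations $\kappa_i(p)=\kappa_i(q)$ for $i=1,2$. Genericity gives $\mu_7=0$. ∎

## 5 Lower Bounds in the Model with Rearrangement

This section needs no genericity. For $0<\varepsilon<\frac12$, put
$$\lambda_2(\varepsilon)=\varepsilon\log(1/\varepsilon),\qquad\lambda_m(\varepsilon)=\varepsilon^{\alpha_m}\quad(3\le m\le6).$$

### 5.1 Area of a Single Piece

**Lemma 5.1.** *Let $H_0$ be a smooth function that vanishes with its gradient at $0\in\mathbb R^2$, with $\partial_x^2H_0(0)\ne0$. Define $\psi$ for $H_0$ as in Section 2.2, and suppose that $\psi^{(j)}(0)\ne0$ for some $2\le j\le m$. Then there is a neighborhood $D$ of $0$ such that*
$$|D\cap\{|H|\le\varepsilon\}|=O(\lambda_m(\varepsilon))$$
*uniformly for smooth $H$ close to $H_0$ in $C^m$.*

**Proof.** On a small rectangle $D$, each such $H$ has its own $\gamma$ and $\psi$, with $|\partial_x^2H|$ and $|\psi^{(j)}|$ bounded below. Both $|\partial_xH|$ and $|H-\psi(y)|^{1/2}$ are comparable to $|x-\gamma(y)|$. So for fixed $y$, the set where $|H|\le\varepsilon$ has length
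$$O\big(\min(\varepsilon^{1/2},\ \varepsilon|\psi(y)|^{-1/2})\big).$$
We use the standard fact that $|\psi^{(j)}|\ge c$ on an interval implies that $\{|\psi|\le t\}$ has length $O((t/c)^{1/j})$; see [4]. Summing over dyadic $t$ between $\varepsilon$ and a constant bounds the area by
$$O\Big(\sum_t\varepsilon\,t^{1/j-1/2}\Big)=O(\lambda_j(\varepsilon))=O(\lambda_m(\varepsilon)).\qquad∎$$

**Lemma 5.2.** *Let $H_0$ be smooth with vanishing 2-jet at $0$. Suppose its cubic part $C_0$ is nonzero and has no repeated linear factor. Then there is a disc $D$ about $0$ such that $|D\cap\{|H|\le\varepsilon\}|=O(\varepsilon^{2/3})$, uniformly for smooth $H$ close to $H_0$ in $C^4$.*

**Proof.** Let $\mathcal P$ be the set of cubic polynomials with leading form $C_0$ whose Hessian at $0$ has norm 1. We first claim that there is a $\theta>0$ such that every function $\widetilde H$ within $\theta$ of $\mathcal P$, in $C^4$ of the unit disc, satisfies
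$$|\{\xi:|\xi|\le\theta,\ |\widetilde H(\xi)|\le\varepsilon\}|=O(\varepsilon^{3/4})\qquad\text{for all }\varepsilon>0.\tag{5.1}$$
We may assume $\varepsilon<\frac12$. If the linear term is large, the area is $O(\varepsilon)$. If it is bounded and the constant term is large, the set is empty. The remaining polynomials form a compact family, so it suffices to work near one of them, say $P$.

The claim is clear unless $P$ and its gradient vanish at $0$. In that case, diagonalize the Hessian with $P_{xx}\ne0$. If $P_{yy}\ne0$ or $P_{yyy}\ne0$, apply Lemma 5.1. Otherwise $P_{xyy}\ne0$, since $x^2$ does not divide $C_0$. Then $\psi^{(4)}(0)=-3P_{xyy}^2/P_{xx}\ne0$, and Lemma 5.1 applies again. This proves (5.1).

Now let $t(p)=\|\operatorname{Hess}H(p)\|$. Take $D$ small and $H$ close to $H_0$. For $p\in D$ with $t=t(p)>0$, the function $\xi\mapsto t^{-3}H(p+t\xi)$ is within $\theta$ of $\mathcal P$. So $\{|H|\le\varepsilon\}$ has area $O(t^2(\varepsilon/t^3)^{3/4})$ in the disc of radius $\theta t$ about $p$.

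The linear map $\xi\mapsto\operatorname{Hess}C_0(\xi)$ is injective, because $C_0$ is not the cube of a linear form. Hence $p\mapsto\operatorname{Hess}H(p)$ is uniformly bi-Lipschitz on $D$, and $\{t\le2\tau\}$ has diameter $O(\tau)$. Thus $\{\tau\le t\le2\tau\}$ is covered by $O(1)$ of the discs above, and $\{t\le\varepsilon^{1/3}\}$ has area $O(\varepsilon^{2/3})$. Summing $\varepsilon^{3/4}\tau^{-1/4}$ over dyadic $\tau\ge\varepsilon^{1/3}$ also gives $O(\varepsilon^{2/3})$. ∎

**Lemma 5.3.** *Let $2\le m\le6$. Let $\mathcal K$ be a compact set of pairs $(g,p)$ such that $p$ fits under $g$ at tolerance $\varepsilon_0$. Suppose it contains no pair $(g_z,p)$ with $z=(p,u,q,v)\in\Sigma_{m+1}$. Then, uniformly in $g$,*
$$|\{p:(g,p)\in\mathcal K\text{ and $p$ fits under $g$ at tolerance }\varepsilon\}|=O(\lambda_m(\varepsilon)).$$

**Proof.** By compactness, it suffices to prove the bound near each $(g_0,p_0)\in\mathcal K$. If $g_0p_0\notin N$, the set is locally empty for small $\varepsilon$. If $g_0M$ meets $N$ transversally at $g_0p_0$, its area is $O(\varepsilon)$.

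Otherwise the normals agree, so $g_0=g_z$ for a placement $z$ at $p_0$. We may turn its two frames simultaneously, and no such choice lies in $\Sigma_{m+1}$. For $g$ near $g_0$, the surface $gM$ is locally a graph $F^g$ in the frame on $N$. The function $H=F^g-G$ is close to $h$ in $C^6$, and fitting points satisfy $|H|\le2\varepsilon$. There are three cases.

- If the Hessian of $h$ has rank two, diagonalize it and apply Lemma 5.1 with $j=2$.
- If it has rank one, put the $y$-axis along its kernel. Since $z\notin\Sigma_{m+1}$, some $\psi^{(j)}(0)$ with $j\le m$ is nonzero. Apply Lemma 5.1.
- If it vanishes, every real root direction of the cubic part gives a placement in $\Delta\subseteq\Sigma_6$. So $m=6$, and $h_{xyy}\ne0$ in each such direction. The cubic is therefore nonzero and has no repeated factor. Apply Lemma 5.2. ∎

### 5.2 Number of Pieces

**Theorem 5.4.** *For any $M$ and $N$, any $2\le m\le6$ and any $a>\mu_{m+1}$, we have $K(a,\varepsilon)=\Omega(1/\lambda_m(\varepsilon))$.*

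**Proof.** Suppose not. Then along a sequence $\varepsilon\to0$ there are plans that cover area at least $a$ with $k$ pieces, where $k\lambda_m(\varepsilon)\to0$.

For one such plan, let $\Phi:\bigcup_iP_i\to N$ be the shadow map. Let $J$ be its Jacobian, defined piece by piece, and let $\nu(q)$ be the number of preimages of $q$. By the area formula, $\nu$ is finite almost everywhere. Let $\pi_\varepsilon$ be the image of the measure
$$\frac{J(p)}{\nu(\Phi(p))}\,dp$$
under $p\mapsto(p,\Phi(p))$. Its first marginal is at most $1+O(\varepsilon)$ times area. By the area formula, its second marginal is area restricted to the covered set. A subsequence therefore converges weakly to an admissible measure $\pi$ of mass at least $a$.

Let $V$ be an open neighborhood of $\Gamma_{m+1}$. Let $\mathcal K$ consist of the pairs $(g,p)$ that fit at tolerance $\varepsilon_0$ with a shadow $q$ such that $(p,q)\notin V$. This set is compact. Applying Lemma 5.3 to each piece gives
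$$\pi_\varepsilon\big((M\times N)\setminus V\big)=O(k\lambda_m(\varepsilon))\to0 .$$
Since $V$ is arbitrary and $\Gamma_{m+1}$ is closed, $\pi$ is supported on $\Gamma_{m+1}$. Hence $a\le\mu_{m+1}$, a contradiction. ∎

Lemma 5.3 also shows what is lost when positions and orientations are prescribed in advance. Let $p\mapsto g(p)$ be a continuous family of motions, where $g(p)=g_z$ for some placement $z$ at $p$. Say that plans *stay in place* if $\operatorname{dist}(g_i,g(p))\to0$ as $\varepsilon\to0$, uniformly over all $i$ and all $p\in P_i$.

**Corollary 5.5.** *Suppose the prescribed placements have a nonsingular gap Hessian for almost every $p$. Then plans that stay in place need $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ pieces to cover any fixed area $a>0$.*

**Proof.** Choose a compact $T\subseteq M$ on which the Hessian is nonsingular, with $|M\setminus T|<a/2$. For small $\theta$, the fitting pairs $(g,p)$ with $p\in T$ and $\operatorname{dist}(g,g(p))\le\theta$ satisfy the hypothesis of Lemma 5.3 with $m=2$. So each piece meets $T$ in area $O(\lambda_2(\varepsilon))$. ∎

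For such a prescription and a generic pair, rearrangement therefore saves a power of $1/\varepsilon$ whenever $0<a<\mu_3$.

## 6 Conclusion

For generic smooth surfaces, the number of pieces needed in full-vault remodeling follows one of five power laws, and the transportation problems (2.2) decide which. If the areas are equal and almost the whole vault must be covered, at most four of these laws remain generically possible.

Some questions are not settled here. A logarithmic gap remains when $\mu_3<a<\mu_2$, and we do not determine the order at the thresholds themselves. Lemma 3.1 is an existence statement, so we give no running time in terms of a description of the surfaces. Finally, the results are asymptotic, and their relevance to the small numbers of pieces used in surgery would have to be tested on patient data.
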